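# Compositional Frank–Wolfe without Taylor Correction: A Sharp Threshold for Value Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Momentum Frank–Wolfe minimizes a convex, possibly non-smooth function of a smooth map observed with noise. Its simpler variant takes steps $\gamma_k$ and estimates the value of the map by a plain moving average with weights $\rho_k$. This average lags behind the iterate, and the existing convergence analysis needs $\gamma_k/\rho_k\to0$. We determine how slow the average may be. For objectives $h(f(x))+\Xi(x)$, with $\gamma_k=2/(k+2)$ and eventually $\rho_k=c\gamma_k$, convergence is guaranteed if and only if $c\ge4$. Below $4$, the method can cycle forever on a maximum of smooth convex functions, even with an exact oracle. From $4$ on, its worst-case convex error with exact Jacobians is $\Theta(1/\log^2K)$. In general the lag costs $(\gamma/\rho)^2$ rather than $\gamma/\rho$, which improves the known rates of this variant under heavy-tailed noise.

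## 1 Introduction

Worst-group, CVaR, and exact-penalty objectives have the form

$$\min_{x\in\mathcal X}\ \varphi(x):=F(f(x),x),\qquad F(u,x)=h(u)+\Xi(x),\tag{1}$$

with $\mathcal X$ convex and compact, $h$ and $\Xi$ convex, and $f:\mathcal X\to\mathbb R^n$ a smooth map known through samples. Chayti and Fakhouri (2026) solve such problems by tracking the value and the Jacobian of $f$ and minimizing $F$ on the tracked linearization. This subproblem is the generalized linear minimization oracle (GLMO) of Vladarean et al. (2023).

Their Variant I averages the sampled values, and their Variant II adds a Taylor correction for the motion of the iterate. The plain average trails $f(y_k)$ by order $\gamma_k/\rho_k$, and their bound for Variant I contains this quantity. Yet their experiments run Variant I successfully with $\rho_k=\gamma_k$, a choice that they point out is outside their theory. We ask: *how slow may an uncorrected value tracker be, relative to the step size?*

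**Why four.** Consider the heuristic continuous-time limit with $\Xi=0$, an exact oracle, and $\rho=c\gamma$. The tracker $z$ of $v=f(y)$ obeys $\dot z=c(v-z)$. The GLMO selects a model value $u=z+\dot v$ with $h(u)\le h(z)$. Eliminating $v$ gives

$$\ddot z+c\dot z+cz=cu.$$

This oscillator is critically damped at $c=4$. For $c\ge4$ its impulse response is nonnegative, so $z$ averages earlier values of $u$ and Jensen's inequality applies. For $c<4$ it overshoots. We show that the coordinates of $f$ can then take turns overshooting indefinitely.

**Contributions.**

1. We prove convergence whenever $\rho_{k+1}\ge4\gamma_k/(1+2\gamma_k)$, a condition containing no problem constant. For every limiting ratio in $(0,4)$ we construct a convex counterexample (Theorem 1). This covers the experimental schedule mentioned above.
2. We reduce the lag term from first to second order in $\gamma/\rho$ (Theorems 2 and 3). Variant I therefore keeps the rates $K^{-1/4}$ and $K^{-1/3}$ when the value noise has only a $5/3$-moment. The previous exponents there were $2/9$ and $2/7$.
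3. With exact Jacobians, we prove matching convex lower bounds for power-law weights (Theorem 4). They show that the Taylor correction gives a strictly better worst-case rate under sufficiently heavy tails.
4. If $F(u,x)$ is jointly convex but not additive, no finite ratio suffices (Proposition 1).

**Related work.** Fully composite problems were studied deterministically by Doikov and Nesterov (2022) and Vladarean et al. (2023). Stochastic methods have handled the lag in three ways. Wang et al. (2017) separate the time scales. Ghadimi et al. (2020) use a plain average on one time scale, but need a smooth outer function and parameters that depend on its smoothness. Ruszczyński (2021), Chen et al. (2021), and Balasubramanian et al. (2022) correct the tracker.

Plain averages are also analyzed through the norm of the tracking error by Hu et al. (2023), for non-smooth compositions, and by Jiang et al. (2026), for smooth projection-free problems. In the uncorrected two-time-scale iteration of Sarkar and Aggarwal (2026), the lag likewise enters at first order. Our analysis never bounds the norm of the value lag. To our knowledge, it gives the first problem-independent constant ratio at which an uncorrected tracker converges with a non-smooth outer function.

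Certifying a nonlinear feedback loop through a nonnegative kernel is an idea of Zames and Falb (1968). Cycles are known for the heavy-ball method (Lessard et al., 2016; Goujaud et al., 2025) and for heavy-ball Frank–Wolfe (arXiv:2612.18620). Those methods average gradients, whereas our cycles persist with exact current Jacobians.

## 2 Problem Setup and Assumptions

**Notation.** Norms are Euclidean, and Frobenius for matrices unless marked $\mathrm{op}$. We write $\varphi^*=\min_{\mathcal X}\varphi$, $\Phi_0=\varphi(y_0)-\varphi^*$, and $y[i]$ for a coordinate of $y$.

**Generalized Frank–Wolfe gap.** The exact model at $y$ and its gap are

$$m_y(x)=F\big(f(y)+\nabla f(y)(x-y),x\big),\qquad \hat\Delta(y)=\varphi(y)-\min_{\mathcal X}m_y .$$

### 2.1 Assumptions

**Assumption 1 (Domain).** $\mathcal X$ is convex and compact, with diameter $D$.

**Assumption 2 (Outer function).** $F$ has the form (1), where $h:\mathbb R^n\to\mathbb R$ is convex and $L_F$-Lipschitz, and $\Xi$ is convex and continuous on $\mathcal X$.

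**Assumption 3 (Inner function).** $\|\nabla f(x)-\nabla f(y)\|_{\mathrm{op}}\le L\|x-y\|$ on $\mathcal X$. We put $C=L_FLD^2$.

**Assumption 4 (Oracle).** Given the past, the samples $\tilde f_k,\tilde J_k$ drawn at $y_k$ are unbiased. For some $r_f,r_g\in(1,2]$, they conditionally satisfy

$$\mathbb E\|\tilde f_k-f(y_k)\|^{r_f}\le\sigma_f^{r_f},\qquad \mathbb E\|\tilde J_k-\nabla f(y_k)\|^{r_g}\le\sigma_g^{r_g}.$$

We put $s_f=1-1/r_f$, $s_g=1-1/r_g$, and $a_g=s_g/(1+s_g)$.

**Assumption 5 (Model minorization).** $m_y\le\varphi$ on $\mathcal X$ for every $y\in\mathcal X$.

**Discussion of the assumptions.** We call an instance *convex* if it satisfies Assumption 5. A maximum of convex functions $f_i$ is an example. The only restriction relative to Chayti and Fakhouri (2026) is the additive form of $F$. All their examples and experiments have this form, and Proposition 1 shows that it cannot be dropped.

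## 3 Algorithm

We study Variant I without modification. The weights $\gamma_k,\beta_k,\rho_k\in(0,1]$ are deterministic, with $\beta_0=\rho_0=1$.

**Algorithm 1** (Chayti and Fakhouri, 2026). Starting from $y_0\in\mathcal X$, repeat for $k=0,1,\dots$

$$\begin{aligned}
V_k&=(1-\beta_k)V_{k-1}+\beta_k\tilde J_k,\\
z_k&=(1-\rho_k)z_{k-1}+\rho_k\tilde f_k,\\
x_{k+1}&\in\operatorname*{arg\,min}_{x\in\mathcal X}F\big(z_k+V_k(x-y_k),x\big),\\
y_{k+1}&=(1-\gamma_k)y_k+\gamma_kx_{k+1}.
\end{aligned}$$

**Damped steps.** We call step $k$ *damped* if

$$\rho_{k+1}\ge\frac{4\gamma_k}{1+2\gamma_k},\tag{2}$$

or if $\rho_1=\dots=\rho_{k+1}=1$, so that no lag has yet formed. Inequality (2) implies $\gamma_k\le1/2$ and $\rho_{k+1}\ge2\gamma_k$.

## 4 Convergence Analysis

This section states the results. The appendices contain the proofs.

### 4.1 The Threshold

**Theorem 1 (Threshold).** Let $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, and $\gamma_k/\beta_{k+1}\to0$.

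(i) Suppose Assumptions 1–4 hold and all but finitely many steps are damped. Suppose also that $\rho_k\to0$ if $\sigma_f>0$, and $\beta_k\to0$ if $\sigma_g>0$. Then

$$\frac{\sum_{k<K}\gamma_k\,\mathbb E\hat\Delta(y_k)}{\sum_{k<K}\gamma_k}\to0 .$$

On convex instances, $\mathbb E\varphi(y_K)\to\varphi^*$.

(ii) Suppose $\gamma_0=1$, $\rho_k<1$ for $k\ge1$, and $\rho_{k+1}/\gamma_k\to c\in(0,4)$. Then there are a polytope $\mathcal X$, a point $y_0$, and convex functions $f_i$ with Lipschitz gradients such that, for $F(u,x)=\max_iu[i]$ and an exact oracle, every run satisfies

$$\liminf_{k\to\infty}\ \varphi(y_k)-\varphi^*\ge\tfrac12 .$$

In particular, take $\gamma_k=2/(k+2)$ and weights $\rho_k\in(0,1)$, $k\ge1$, that eventually equal $c\gamma_k$. The method converges on every convex instance **if and only if $c\ge4$**.

Part (ii) holds for every way of breaking ties in the GLMO. It applies to $\beta_k\equiv1$, and also to the experimental schedule $\rho_k=\gamma_k=2/(k+2)$, $\beta_k=(k+21)^{-2/3}$ of Chayti and Fakhouri (2026). With that schedule, their Theorem 2 shows that Variant II converges on the same instance.

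**Proof sketch.** For (i), we follow the noise-free tracker together with its reflection through $f(y_k)$. Condition (2) makes the updates of both points convex combinations, which yields a nearly decreasing upper bound on $\varphi(y_k)$.

For (ii), each $f_i$ rises until its tracker overshoots, and then drops abruptly. Its stale tracker briefly dominates the model. During that time the GLMO follows a small gradient of $f_i$, which triggers the drop of $f_{i+1}$.

### 4.2 Non-Convex Convergence

**Theorem 2 (Non-convex rate).** Suppose Assumptions 1–4 hold. Use $\gamma_k\equiv\gamma$, $\beta_k=\max\{\beta,\frac2{k+2}\}$, and $\rho_k=\max\{\rho,\frac2{k+2}\}$, where $\beta,\rho\in[1/K,1]$ and $\rho\ge4\gamma$. Let $R$ be uniform on $\{0,\dots,K-1\}$ and independent of the run, and set

$$\delta=\frac{\Phi_0}{\gamma K}+\frac{3C\gamma}{\beta}+117L_F\big(\sigma_f\rho^{s_f}+D\sigma_g\beta^{s_g}\big).$$

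Then

$$\mathbb E\hat\Delta(y_R)\le\inf_{0<\lambda\le1/2}\Big\{\frac\delta\lambda+2C\lambda^2\frac{\gamma^2}{\rho^2}\Big\}\le2\delta+\frac C2\Big(\frac\gamma\rho\Big)^2.\tag{3}$$

**Heavier-tailed values.** Put $q=\min\{a_g,\,2s_f/(2+s_f)\}$ and choose

$$\gamma=K^{-1/(1+q)},\qquad\beta=\gamma^{1-a_g},\qquad\rho=\gamma^{2/(2+s_f)}.$$

For large $K$ we have $\rho\ge4\gamma$, and every term on the right of (3) is $O(K^{-q/(1+q)})$.

The infimum also gives a rate at the threshold. Under finite variance, $\gamma=K^{-3/4}$, $\beta=K^{-1/2}$, and $\rho=4\gamma$ yield $O(K^{-1/6})$.

### 4.3 Convex Convergence

Write $\Lambda_K=\sum_{k=0}^K\rho_k$.

**Theorem 3 (Convex rate).** Suppose Assumptions 1–5 hold. For $c\ge4$ and $b\in(0,1]$, use

$$\gamma_k=\frac2{k+2},\qquad\rho_k=\min\{1,c\gamma_k^{\,b}\},\tag{4}$$

and $\beta_k=\gamma_k^{1-a_g}$. Then

$$\mathbb E\varphi(y_K)-\varphi^*=O\big(K^{-a_g}+\rho_K^{s_f}+\Lambda_K^{-2}\big).$$

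If $\sigma_g=0$ and $\beta_k\equiv1$ is used instead, the first term is absent. The constant depends only on $b,c,r_f,r_g$ and on upper bounds for $\Phi_0$, $C$, $L_F\sigma_f$, and $L_FD\sigma_g$.

**Theorem 4 (Lower bounds).** Let $\gamma_k=2/(k+2)$ and $\beta_k\equiv1$. Let $\rho_k$ be nonincreasing, with every step damped. There is an absolute constant $\kappa_0>0$ such that, for each $K\ge1$, the class of convex instances with $\sigma_g=0$ and $\Phi_0,C,L_F\sigma_f\le1$ contains:

(i) a noise-free instance, with unique GLMO solutions, on which

$$\varphi(y_K)-\varphi^*\ge\kappa_0\,256^{-\sum_{k=1}^K\gamma_k\rho_k}\,\Lambda_K^{-2};$$

(ii) an instance on which $\mathbb E\varphi(y_K)-\varphi^*\ge\kappa_0\rho_K^{s_f}$.

**Comparison of the bounds.** Under (4), $\sum_k\gamma_k\rho_k$ is finite. The worst-case error over the class in Theorem 4 is therefore

$$\Theta\big(\rho_K^{s_f}+\Lambda_K^{-2}\big)=\begin{cases}\Theta\big(K^{-\min\{bs_f,\,2-2b\}}\big),&b<1,\\[2pt] \Theta\big(1/\log^2K\big),&b=1.\end{cases}$$

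The best exponent is $2s_f/(2+s_f)$. For $r_g=2$, Variant II attains $\min\{1/3,s_f\}$ (Chayti and Fakhouri, 2026, Theorem 2), which is strictly larger when $r_f<5/3$.

### 4.4 Coupled Outer Functions

**Proposition 1.** Let $\gamma_k\to0$, $\sum_k\gamma_k=\infty$, $\rho_k<1$ for $k\ge1$, and $\rho_{k+1}/\gamma_k\to c\in(0,\infty)$. Take

$$\mathcal X=[-1,1],\qquad f(y)=y,\qquad F(u,x)=|u-(1-\kappa)x|,\qquad0<\kappa<\frac1{1+c},$$

so that $\varphi(y)=\kappa|y|$. With an exact oracle and any $y_0\ne0$, the values $\varphi(y_k)$ do not converge to $\varphi^*$.

### 4.5 Summary of Results

The table compares guarantees for Algorithm 1 on problem (1).

| | Chayti and Fakhouri (2026) | This work |
|---|---|---|
| Order of the lag term | $\gamma/\rho$ | $(\gamma/\rho)^2$ |
| $\rho_k=c\gamma_k$, $c<4$ | convergence not established | can cycle |
| $\rho_k=c\gamma_k$, $c\ge4$ | convergence not established | converges |
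| Primal exponent | $\min\{a_g,\frac{r_f-1}{2r_f-1}\}$ | $\min\{a_g,\frac{2(r_f-1)}{3r_f-1}\}$ |
| Gap exponent | $\min\{\frac{r_g-1}{3r_g-2},\frac{r_f-1}{3r_f-2}\}$ | $\min\{\frac{r_g-1}{3r_g-2},\frac{2(r_f-1)}{5r_f-3}\}$ |

## 5 Conclusion

With a GLMO and an additive outer function, a plain value average can share the time scale of the iterate, provided its weight is at least four times the step. Its lag then costs only a second-order term. Neither the constant four nor the order of that term in the convex rate can be improved.

**Limitations and Future Work.** Our lower bounds concern Algorithm 1, not all methods, and we have no matching lower bound for Theorem 2. The instance in Theorem 1(ii) depends on the schedule, and those in Theorem 4 also depend on the horizon. They do not imply failure on typical data. The threshold may be smaller for affine $f$ or for a fixed number of inner functions.

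## Appendix A. Auxiliary Inequalities

Assumption 3 gives

$$\|f(x)-f(y)-\nabla f(y)(x-y)\|\le\tfrac L2\|x-y\|^2.\tag{5}$$

Martingale differences $X_i$ in a Euclidean space satisfy, for $r\in(1,2]$, the von Bahr–Esseen type inequality

$$\mathbb E\Big\|\sum_iX_i\Big\|^r\le13\sum_i\mathbb E\|X_i\|^r\tag{6}$$

(Chayti and Fakhouri, 2026, Lemma 4).

Write $v_k=f(y_k)$, $J_k=\nabla f(y_k)$, and

$$w_{i,k}=\rho_i\prod_{l=i+1}^k(1-\rho_l),\qquad\bar z_k=\sum_{i=0}^kw_{i,k}v_i,\qquad\hat\rho_k=\max_{i\le k}w_{i,k}.$$

The weights $w_{i,k}$ sum to one over $i$. The vector $\bar z_k$ retains the lag of $z_k$ but omits the sampling errors. Define $\hat\beta_k$ in the same way from $(\beta_k)$. Finally, let $\Gamma_0=0$ and $\Gamma_k=(1-\beta_k)(\Gamma_{k-1}+\gamma_{k-1})$.

The next lemma uses the kernel estimates of Chayti and Fakhouri (2026).

**Lemma 1 (Tracking errors).**

(i) We have

$$\mathbb E\|z_k-\bar z_k\|\le13\sigma_f\hat\rho_k^{s_f},\qquad\mathbb E\|V_k-J_k\|_{\mathrm{op}}\le13\sigma_g\hat\beta_k^{s_g}+LD\Gamma_k .$$

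With an exact oracle, $\|V_k-J_k\|_{\mathrm{op}}\le LD\Gamma_k$ for any sequence of outputs $x_k\in\mathcal X$.

(ii) If $1/\rho_k-1/\rho_{k-1}\le1$ for all $k\ge1$, then $\hat\rho_k\le\rho_k$. If $\rho_k\to0$ and $\sum_k\rho_k=\infty$, then $\hat\rho_k\to0$. The same holds for $\beta$.

(iii) $\Gamma_k\le\sup_i\gamma_i/\beta_{i+1}$, and $\Gamma_k\to0$ under the common hypotheses of Theorem 1. If $\gamma_k=2/(k+2)$ and $\beta_k=\gamma_k^{1-a_g}$, then $\Gamma_k\le2\gamma_k^{a_g}$.

*Proof.* (i) Apply (6) to the weighted sampling errors, using $\sum_iw_{i,k}^r\le\hat\rho_k^{r-1}$ and its analogue for $\beta$. The remaining Jacobian error is at most $LD\Gamma_k$ by induction, since $\|J_k-J_{k-1}\|_{\mathrm{op}}\le LD\gamma_{k-1}$.

(ii) We have $\hat\rho_k=\max\{\rho_k,(1-\rho_k)\hat\rho_{k-1}\}$, and the first hypothesis says $(1-\rho_k)\rho_{k-1}\le\rho_k$. For the second claim, $w_{i,k}\le\rho_i$ and $w_{i,k}\to0$ for each fixed $i$.

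(iii) The first two claims follow from $\Gamma_k\le(1-\beta_k)\Gamma_{k-1}+\beta_k(\gamma_{k-1}/\beta_k)$. For the last, $\gamma_{k-1}\le\gamma_k/(1-\beta_k/2)$. Induction then gives $\Gamma_k\le2(1-\beta_k/2)\gamma_k^{a_g}+\gamma_k=2\gamma_k^{a_g}$. ∎

## Appendix B. Full Statements: Reflection and Progress Lemmas

Suppose Assumptions 1–3 hold and every step $k\ge k_0$ is damped. Define

$$u_k=\bar z_k+\frac{v_{k+1}-v_k}{\gamma_k},\qquad\ell_k=\min_{\mathcal X}m_{y_k},$$

$$\varepsilon_k=2L_F\big(\|z_k-\bar z_k\|+D\|V_k-J_k\|_{\mathrm{op}}\big)+\tfrac12C\gamma_k .$$

We now apply the recursions for $v_k$ and $y_k$ to scalars. If $k_0=0$, set $H_0=h(v_0)$. Otherwise, set $H_0=\dots=H_{k_0}$ equal to the maximum of $h$ on the compact set $2\operatorname{conv}f(\mathcal X)-\operatorname{conv}f(\mathcal X)$. Put $\bar H_k=\sum_iw_{i,k}H_i$ and $Q_0=\Xi(y_0)$, and let

$$\begin{aligned}H_{k+1}&=H_k+\gamma_k\big(h(u_k)-\bar H_k\big)&&(k\ge k_0),\\ Q_{k+1}&=Q_k+\gamma_k\big(\Xi(x_{k+1})-Q_k\big)&&(k\ge0).\end{aligned}$$

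Our potential is $U_k=H_k+Q_k$. Each $U_k$ is a bounded random variable, and $U_0=\varphi(y_0)$ when $k_0=0$. Both lemmas below hold for every realization of the samples.

**Lemma 2 (Reflection).** For all $k$, $H_k\ge h(v_k)$ and $Q_k\ge\Xi(y_k)$. Hence $U_k\ge\varphi(y_k)$.

**Lemma 3 (Progress).** Fix $k$ and $\lambda\in(0,1/2]$. Let $j\le k$ be the largest index with $\sum_{i=j}^kw_{i,k}\ge\lambda$, and put $\tau_k=\sum_{i=j}^{k-1}\gamma_i$. If $j\ge k_0$, then

$$\sum_{i=j+1}^k\rho_i\le2\lambda,\qquad\tau_k\le\lambda,\tag{7}$$

and

$$U_{k+1}\le U_k-\lambda\gamma_k(U_k-\ell_k)+\gamma_k\varepsilon_k+\lambda\gamma_k\Big(\frac C2\tau_k^2+\sum_{i=j}^{k-1}\gamma_i\varepsilon_i\Big).\tag{8}$$

By Lemma 2, $U_k-\ell_k\ge\hat\Delta(y_k)$. On convex instances, also $U_k-\ell_k\ge U_k-\varphi^*$.

## Appendix C. Proof of Lemma 2

The claim about $Q_k$ follows from convexity of $\Xi$. The claim about $H_k$ is immediate for $k\le k_0$. For $k\ge k_0$, consider

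$$\mathbf m_k=(v_k,H_k),\quad\mathbf a_k=(\bar z_k,\bar H_k),\quad\mathbf r_k=2\mathbf m_k-\mathbf a_k,\quad\mathbf u_k=(u_k,h(u_k)).$$

We show by induction that $\mathbf a_k$ and $\mathbf r_k$ lie in the epigraph of $h$. Their midpoint $\mathbf m_k$ then does too. The initialization gives the case $k=k_0$.

Write $\gamma=\gamma_k$ and $\rho=\rho_{k+1}$. The definitions give $\mathbf m_{k+1}=\mathbf m_k+\gamma(\mathbf u_k-\mathbf a_k)$, and therefore

$$\begin{aligned}
\mathbf m_{k+1}&=(\tfrac12-\gamma)\mathbf a_k+\tfrac12\mathbf r_k+\gamma\mathbf u_k,\\
\mathbf a_{k+1}&=(1-\rho)\mathbf a_k+\rho\,\mathbf m_{k+1},\\
\mathbf r_{k+1}&=\big[\tfrac\rho2-(2-\rho)\gamma\big]\mathbf a_k+(1-\tfrac\rho2)\mathbf r_k+(2-\rho)\gamma\,\mathbf u_k .
\end{aligned}\tag{9}$$

In each line the coefficients sum to one. The bracket is nonnegative exactly when (2) holds, and then $\gamma\le1/2$. All three lines are thus convex combinations.

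If instead $\rho_1=\dots=\rho_{k+1}=1$, the points $\mathbf a,\mathbf r,\mathbf m$ coincide at time $k$ and at time $k+1$. In that case $\mathbf m_{k+1}=(1-\gamma)\mathbf m_k+\gamma\mathbf u_k$. ∎

## Appendix D. Proof of Lemma 3

**Step 1: near monotonicity.** Let $\bar m_k(x)=F(\bar z_k+J_k(x-y_k),x)$. On $\mathcal X$, this function differs from the tracked model by at most $L_F(\|z_k-\bar z_k\|+D\|V_k-J_k\|_{\mathrm{op}})$. By (5), $u_k$ is within $LD^2\gamma_k/2$ of $\bar z_k+J_k(x_{k+1}-y_k)$.

Optimality of $x_{k+1}$ therefore gives $h(u_k)+\Xi(x_{k+1})\le\bar m_k(x)+\varepsilon_k$ for all $x\in\mathcal X$. For $k\ge k_0$, this reads

$$U_{k+1}\le U_k+\gamma_k\big(\bar m_k(x)-\bar H_k-Q_k+\varepsilon_k\big).\tag{10}$$

Lemma 2 and convexity give $\bar m_k(y_k)\le\bar H_k+Q_k$, so

$$U_{k+1}\le U_k+\gamma_k\varepsilon_k\qquad(k\ge k_0).\tag{11}$$

**Step 2: the window.** Maximality of $j$ gives $\prod_{i=j+1}^k(1-\rho_i)>1-\lambda$. Hence $\sum_{i=j+1}^k\rho_i\le-\ln(1-\lambda)\le2\lambda$. These weights are below one, so (2) holds at steps $j,\dots,k-1$. Thus $\tau_k\le\lambda$, proving (7).

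Choose $\pi_i\in[0,w_{i,k}]$, vanishing for $i<j$, with $\sum_i\pi_i=\lambda$.

**Step 3: a comparison point that cancels the recent lag.** Let $x^\circ$ minimize $m_{y_k}$, and set

$$(x',Q')=(y_k,Q_k)+\lambda\big(x^\circ,\Xi(x^\circ)\big)-\sum_i\pi_i(y_i,Q_i).$$

We claim that this point belongs to $\mathcal E=\{(x,t):x\in\mathcal X,\ t\ge\Xi(x)\}$.

For $j\le i\le k$, the point $(y_k,Q_k)$ is a convex combination of $(y_i,Q_i)$ and other points of $\mathcal E$. The weight on $(y_i,Q_i)$ is $\prod_{l=i}^{k-1}(1-\gamma_l)\ge1-\tau_k\ge\lambda$. Moving mass $\lambda$ from $(y_i,Q_i)$ to $(x^\circ,\Xi(x^\circ))$ therefore produces a point of $\mathcal E$. Averaging these points with weights $\pi_i/\lambda$ proves the claim.

**Step 4: its model value.** Direct expansion gives

$$\bar z_k+J_k(x'-y_k)=\sum_i(w_{i,k}-\pi_i)v_i+\lambda\big(v_k+J_k(x^\circ-y_k)\big)+e,$$

where $e=\sum_i\pi_i\big(v_i-v_k-J_k(y_i-y_k)\big)$. In the window, $\|y_i-y_k\|\le D\tau_k$. Hence (5) gives $\|e\|\le\lambda LD^2\tau_k^2/2$.

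Convexity of $h$, Lemma 2, and $\Xi(x')\le Q'$ now yield

$$\bar m_k(x')\le\bar H_k+Q_k-\sum_i\pi_iU_i+\lambda\ell_k+\tfrac12\lambda C\tau_k^2 .$$

By (11), $U_i\ge U_k-\sum_{l=j}^{k-1}\gamma_l\varepsilon_l$ for $j\le i\le k$. Taking $x=x'$ in (10) proves (8). ∎

## Appendix E. Proof of Theorem 1

### E.1 Convergence for damped steps

Damping gives $\sum_k\rho_k=\infty$, and the hypotheses give $\sum_k\beta_k=\infty$. By Lemma 1, $\mathbb E\varepsilon_k\to0$. For fixed $\lambda$, the index $j$ in Lemma 3 tends to infinity with $k$. Thus, for large $k$,

$$\mathbb EU_{k+1}\le\mathbb EU_k-\lambda\gamma_k\big(\mathbb E[U_k-\ell_k]-\tfrac12C\lambda^2-o(1)\big).$$

Summing and using $U_k\ge\varphi^*$ bounds the limit superior of the weighted average gap by $C\lambda^2/2$.

On convex instances, $d_k=\mathbb EU_k-\varphi^*$ satisfies

$$d_{k+1}\le(1-\lambda\gamma_k)d_k+\lambda\gamma_k\big(\tfrac12C\lambda^2+o(1)\big).$$

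Hence $\limsup_kd_k\le C\lambda^2/2$. Letting $\lambda\to0$ proves (i).

### E.2 An overshooting profile

We turn to (ii). Put $\omega=\sqrt{c-c^2/4}$, $T=\pi/\omega$, and $\nu=e^{-cT/2}$. The solution of

$$\dot v=1-z,\qquad\dot z=c(v-z),\qquad v(0)=z(0)=0$$

has $\dot z(t)=(c/\omega)e^{-ct/2}\sin\omega t$. Consequently $v\ge z\ge0$ on $[0,T]$, and $v(T)=z(T)=1+\nu$. This is the only use of $c<4$.

Let $M$ be an integer and $\bar\alpha>0$, both to be chosen, and put $\tau=T/M$. Define

$$\alpha_l=\begin{cases}(v+\dot v)(T+l\tau),&-M\le l<0,\\-\bar\alpha,&l=0,\\0,&\text{otherwise},\end{cases}\qquad\psi(s)=\int_0^s\min\{1,r_+/\tau\}\,dr .$$

The function $\psi$ is convex and nonnegative, has a Lipschitz derivative, and is within $\tau$ of $s_+$. Let $S,Z$ vanish for $t\le-T$ and solve

$$\dot S=\alpha_{\lfloor t/\tau\rfloor}-S,\qquad\dot Z=c\big(\psi(S)-Z\big).\tag{12}$$

The corresponding ideal model values are

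$$W(l,t)=Z(t)+\psi'(S(t))\big(\alpha_l-S(t)\big).$$

On $[-T,0]$, variation of constants gives $S(t)=v(T+t)+O(\tau)$ and $Z(t)=z(T+t)+O(\tau)$, independently of $\bar\alpha$. For $-M\le l<0$ and $t\in[l\tau,(l+1)\tau]$, it follows that

$$W(l,t)=z(T+t)+\psi'(S(t))\big(1-z(T+t)\big)+O(\tau)\le1+O(\tau).$$

Where $z\le1$, the inequality uses $\psi'\le1$. Where $z>1$, we have $v>1$, so $\psi'(S)=1$ for small $\tau$.

Fix $M$ so large that $\tau\le1/8$ and:

- $W(l,t)\le1+\nu/4$ for all $l<0$ and $t\in[l\tau,(l+1)\tau]$;
- $\psi(S(t))\ge1$ on $[-\tau,0]$;
- $e^{-2c\tau}Z(0)\ge1+\nu/2$.

Next fix $\bar\alpha\ge Z(0)+\sum_{l<0}|\alpha_l|$ so large that $S(\tau)<0$. Then $W(0,0)\le0$. For $t\ge\tau$ and every $l$,

$$S(t)<0,\qquad W(l,t)=Z(t)=e^{-c(t-\tau)}Z(\tau).$$

Since $\psi\ge0$, we also have $Z\ge1+\nu/2$ on $[\tau,2\tau]$.

With $\mu=\min\{\nu/4,\,1-e^{-c\tau}\}$, these facts give

$$W(l,l\tau+t)\le W(1,\tau+t)-\mu\qquad(l\notin\{0,1\},\ 0\le t\le\tau),\tag{13}$$

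$$\max\big\{W(l,(l+1)\tau),\ W(l+1,(l+1)\tau)\big\}\le Z(\tau)-\mu\qquad(l\ne0).\tag{14}$$

For $l=0$, both values on the left of (14) equal $Z(\tau)$.

### E.3 The instance

We work on the simplex with vertices $e_i$, $i\in\mathbb Z_N$, where $N$ will be chosen below. Put $\theta=1-e^{-\tau}\le1/8$ and $\eta=\mu/100$, and define

$$A_i(y)=\sum_{l=-M}^0\alpha_l\,y[i+l],\qquad\chi_i(y)=2y[i]+y[i+1]-2\theta,$$

$$f_i=\psi(A_i)+\eta\kappa_i,\qquad\kappa_i(y)=\tfrac12\chi_i(y)^2-5y[i]-5y[i+1].$$

Each $f_i$ is convex with a Lipschitz gradient. The small term $\eta\kappa_i$ will tell the GLMO when to change vertices. On the simplex, $|\kappa_i|\le5$. Its only nonzero partial derivatives are

$$\partial_i\kappa_i=2\chi_i-5,\qquad\partial_{i+1}\kappa_i=\chi_i-5,\tag{15}$$

and both lie in $[-6,-1]$.

The tracked model is $x\mapsto\max_i(\mathsf W_kx)[i]$, where

$$\mathsf W_k(i,m)=\big(z_k+V_k(e_m-y_k)\big)[i].$$

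The term $\eta\kappa_i$ changes each entry by at most $11\eta$.

The *duration* of a set of iterations is the sum of their step sizes. Given $\epsilon>0$, a *block with label $j$* consists of two consecutive stages:

1. a stage with outputs $e_j$ and duration in $[\tau-9\epsilon,\tau]$;
2. a possibly empty stage with outputs in the segment $[e_j,e_{j+1}]$ and duration at most $5\epsilon$.

Call iteration $k$ *regular with label $j$* if it is immediately preceded by $N$ consecutive blocks labeled $j-N,\dots,j-1$, followed by a possibly empty initial part of a block labeled $j$. All these blocks must start at or after an index $k_*$. Let $t$ be the minimum of $\tau$ and the duration of that initial part.

**Claim.** We can choose $\epsilon\le\tau/100$, then $N$, then $k_*\ge1$, so that

$$e^{-(N-3)\tau/2}\le\epsilon,\qquad\gamma_k\le\epsilon/2,\qquad\|V_k-J_k\|_{\mathrm{op}}<\eta\epsilon/2\qquad(k\ge k_*),\tag{16}$$

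and so that every regular iteration with label $j$ has the following properties, for $-M-1\le l\le N-M-2$.

- (a) $\mathsf W_k(j-l,j)$ is within $\mu/3$ of $W(l,l\tau+t)$.
- (b) If $t\ge\tau-9\epsilon$, then for $m\in\{0,1\}$, the entry $\mathsf W_k(j-l,j+m)$ is within $\mu/3$ of $W(l+m,(l+1)\tau)$.
- (c) $A_{j-1}(y_k)<0$ and $f_{j+1}(y_k)\ge3/4$.

*Proof of the claim.* Fix the row $i=j-l$. Interpolate linearly, in the time scale given by the step sizes, the sequence $A_i(y_k)$ and the $\rho$-average of $\psi(A_i(y_k))$. Shift time so that the present iteration occurs at $l\tau+t$. The interpolants $\hat S,\hat Z$ satisfy, almost everywhere,

$$\dot{\hat S}=\hat\alpha-\hat S+o(1),\qquad\dot{\hat Z}=c\big(\psi(\hat S)-\hat Z\big)+o(1).$$

Here $\hat\alpha$ is $A_i$ evaluated at the current GLMO output. The errors tend to zero uniformly after $k_*$ as $k_*\to\infty$, because $\gamma_k\to0$ and $\rho_{k+1}/\gamma_k\to c$. All states and inputs, here and in (12), are bounded in absolute value by $\bar\alpha$.

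Consider the last $R\tau$ units of time, with $R$ an integer and $N>2R+M+2$. They meet at most $2R$ completed blocks, each of duration within $9\epsilon$ of $\tau$. During the first stage of block $j-m$, the input is $\alpha_{l-m}$; the bound on $N$ excludes wraparound. Hence $\hat\alpha$ agrees with the input of (12) outside a set of length $O(R^2\epsilon)$.

Subtract (12) and apply variation of constants to the two equations in turn. Since $\psi$ is $1$-Lipschitz, at the present time

$$|\hat S-S|+|\hat Z-Z|\le O\big(e^{-\min\{1,c\}R\tau/2}\big)+O(R^2\epsilon)+o(1).$$

The implied constants depend only on $c$ and $\bar\alpha$. Choosing $R$, $\epsilon$, $N$, and $k_*$ in that order makes this error arbitrarily small and secures (16). By Lemma 1, the last choice also makes the Jacobian error arbitrarily small.

Properties (a) and (b) follow because $\psi'$ is Lipschitz, $W(l,\cdot)$ is Lipschitz uniformly in $l$, and $11\eta<\mu/9$. Property (c) follows from $S\le S(2\tau)<0$ on $[\tau,2\tau]$ and $\psi(S)\ge1$ on $[-\tau,0]$. ∎

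### E.4 Blocks reproduce themselves

Suppose blocks $j-N,\dots,j-1$, all starting at or after $k_*$, have just ended, and $\chi_{j-1}\ge\epsilon$. We show that the algorithm next produces a block labeled $j$ that ends with $\chi_j\ge\epsilon$.

Put $Y=2y[j]+y[j+1]=\chi_j+2\theta$. Blocks $j-N+2,\dots,j-2$ add no mass to these two coordinates. Block $j-1$ adds at most $5\epsilon$. By (16), initially $0\le Y\le12\epsilon$, so $\chi_j\le-\epsilon$.

**First stage.** Consider a regular iteration with $\chi_{j-1}\ge\epsilon$ and $\chi_j\le-\epsilon$. By (a) and (13), the largest entry of column $j$ of $\mathsf W_k$ is in row $j-1$ or row $j$.

Each of these rows has its unique smallest entry in column $j$:

- By (c), $\nabla f_{j-1}=\eta\nabla\kappa_{j-1}$. By (15), its $j$-th coordinate is smallest by a margin of at least $\eta\epsilon$.
- The same margin holds for $\eta\nabla\kappa_j$. The remaining part $\psi'(A_j)\nabla A_j$ of $\nabla f_j$ is also smallest at $j$, since $\alpha_0=-\bar\alpha$.

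The Jacobian error in (16) cannot remove these margins. The row attaining the model value at $e_j$ is therefore strictly larger at every other point of the simplex. Thus $e_j$ is the unique GLMO solution.

Playing $e_j$ preserves $\chi_{j-1}\ge\epsilon$, because $\chi_{j-1}(e_j)=1-2\theta>\epsilon$. It multiplies $2-Y$ by $1-\gamma_k$. Up to and including the first iterate with $\chi_j>-\epsilon$, we have $Y\le2\theta$, since $\gamma_k\le\epsilon/2$. The elapsed duration is therefore at most $-\ln(1-\theta)=\tau$, and all these iterations are regular.

At the end of the stage, $Y>2\theta-\epsilon$. Hence

$$-\ln\prod_{\text{stage}}(1-\gamma_k)\ge\ln(1-6\epsilon)-\ln(e^{-\tau}+\epsilon/2)\ge\tau-8\epsilon .$$

Since $-\ln(1-\gamma_k)\le(1+\epsilon)\gamma_k$, the duration is at least $\tau-9\epsilon$.

**Second stage.** Now suppose $|\chi_j|<\epsilon$. By (b) and (14), row $j$ has the largest entry in both columns $j$ and $j+1$. In particular, the model value at $e_j$ is $\mathsf W_k(j,j)$.

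By (15) and (16), every entry of row $j$ outside these two columns is strictly larger than $\mathsf W_k(j,j)$. The minimum of row $j$ is thus attained only within these columns, and it equals the minimum of the model. Every GLMO solution consequently lies in $[e_j,e_{j+1}]$.

Each such step increases $Y$ by at least $\gamma_k(1-Y)\ge\gamma_k/2$. So $\chi_j$ reaches $\epsilon$ within duration $5\epsilon$, and the iterations remain regular until then. This completes block $j$.

By induction, all later iterations are regular, and (c) gives $\max_if_i(y_k)\ge3/4$. At the barycenter, every $A_i$ is nonpositive, so $\max_if_i\le5\eta\le1/4$.

### E.5 Entering the cycle

It remains to start this induction from the initialization of Algorithm 1.

Prescribe outputs $e_{m(k)}$ for $k_*\le k<k_1$ by playing $e_1,\dots,e_N$ in turn, each for a duration in $[\tau+\epsilon,\tau+2\epsilon]$. These form $N$ blocks. Whatever happened before $k_*$, at their end

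$$\chi_N\ge2(1-e^{-\tau-\epsilon})-2\theta\ge\epsilon .$$

We force these outputs with finitely many affine functions. Add a coordinate $s\in[0,1]$, start at $s=1$, and replace each $f_i(y)$ by $f_i(y)+s$. The numbers $P_k=\prod_{i=1}^k(1-\rho_i)$ are positive and strictly decreasing. For $k_*\le k<k_1$, add the inner function

$$B\,g_k(s)-y[m(k)],\qquad g_k(s)=(s-P_{k_1})^2-(s-P_k)^2 .$$

Each $g_k$ is affine, strictly increasing, and negative on $[0,P_{k_1}]$. Moreover, $g_k(P_k)>\max\{0,g_{k'}(P_k)\}$ for $k'\ne k$.

Every row of the tracked model increases strictly with $s$, so every GLMO output has $s=0$. Since $\gamma_0=1$, every iterate after $y_0$ has $s=0$. The $\rho$-average of this coordinate at time $k$ is then $P_k$.

For $k\ge1$, on the face $s=0$, the added row $k'$ therefore equals $Bg_{k'}(P_k)$ plus a term bounded independently of $B$ and $k$. The original rows are bounded in the same sense and are all shifted by $P_k$.

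Take $B$ large. For $k_*\le k<k_1$, the added row $k$ dominates on the whole face and forces the output $e_{m(k)}$. For $k\ge k_1$, all added rows are inactive on the face, so Section E.4 applies. The added functions also leave $\varphi$ unchanged on the face. Hence $\varphi(y_k)-\varphi^*\ge3/4-1/4$ for all $k\ge k_1$. ∎

## Appendix F. Proof of Theorem 2

All steps are damped, so $U_0=\varphi(y_0)$. For $0<s\le1/2$,

$$\frac1K\sum_{k<K}\rho_k^s\le\rho^s+\frac{2^sK^{-s}}{1-s}\le4\rho^s,$$

and likewise for $\beta$. Lemma 1 gives

$$\bar\varepsilon:=\frac1K\sum_{k<K}\mathbb E\varepsilon_k\le\frac{5C\gamma}{2\beta}+104L_F\big(\sigma_f\rho^{s_f}+D\sigma_g\beta^{s_g}\big).$$

By (7), every window has $k-j\le2\lambda/\rho$. Thus $\tau_k\le2\lambda\gamma/\rho\le1/4$, and each $\varepsilon_i$ appears in at most $2\lambda/\rho$ window sums.

Sum (8) over $k<K$, use $U_K\ge\varphi^*$, and divide by $\lambda\gamma K$. This gives

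$$\mathbb E\hat\Delta(y_R)\le\frac1\lambda\Big(\frac{\Phi_0}{\gamma K}+\frac98\bar\varepsilon\Big)+2C\lambda^2\frac{\gamma^2}{\rho^2}.$$

The expression in parentheses is at most $\delta$. Taking $\lambda=1/2$ gives the last inequality in (3). ∎

## Appendix G. Proof of Theorem 3

Either $\rho_1=\dots=\rho_{k+1}=1$, or

$$\rho_{k+1}\ge\frac8{k+3}\ge\frac8{k+6}=\frac{4\gamma_k}{1+2\gamma_k}.$$

So every step is damped. Lemma 1 gives $\mathbb E\varepsilon_k=O(\gamma_k^{a_g}+\rho_k^{s_f})$.

In Lemma 3, $2\ln\frac{k+2}{j+2}\le\tau_k\le\frac12$. Thus $\gamma_j\le\frac32\gamma_k$, and the error bounds are comparable throughout the window. Also $(k-j)\rho_k\le2\lambda$, so $\tau_k\le3\lambda\gamma_k/\rho_k$.

Let $d_k=\mathbb EU_k-\varphi^*$, which bounds the expected primal error. For any $\lambda_k\in(0,1/2]$, inequality (8) gives

$$d_{k+1}\le(1-\lambda_k\gamma_k)d_k+O\Big(\gamma_k\big[\lambda_k^3(\gamma_k/\rho_k)^2+\gamma_k^{a_g}+\rho_k^{s_f}\big]\Big).$$

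**Case $b<1$.** Take $\lambda_k=1/2$ and $p=\min\{a_g,bs_f,2-2b\}<1$. Then

$$(k+2)d_{k+1}\le(k+1)d_k+O\big((k+2)^{-p}\big).$$

Summing gives $d_K=O(K^{-p})$. Since $\Lambda_K\asymp K^{1-b}$, this is the claim.

**Case $b=1$.** Write $t=k+2$, and take $\lambda_k=\min\{1/2,\,2/\ln t\}$. For $t\ge e^4$ and some constant $B$,

$$d_{k+1}\le\Big(1-\frac4{t\ln t}\Big)d_k+\frac B{t\ln^3t}.$$

Convexity of $t\mapsto\ln^{-2}t$ gives $\ln^{-2}(t+1)\ge\ln^{-2}t-2/(t\ln^3t)$. Induction now yields $d_k\le B'/\ln^2(k+2)$, for any $B'\ge B/2$ large enough to cover the initial indices. Since $\Lambda_K\asymp\ln K$, this is the claim.

With exact Jacobians and $\beta_k\equiv1$, we have $\mathbb E\varepsilon_k=O(\rho_k^{s_f})$. The same argument applies without $a_g$. ∎

## Appendix H. Proof of Theorem 4

### H.1 The lag term

Write $\Lambda=\Lambda_K$. Divide $\{0,\dots,K-1\}$ into phases $[k_j,k_{j+1})$, $j=1,\dots,N$. A phase ends as soon as its step sizes sum to at least $1/\Lambda$; the last may be shorter. Damping gives $\rho_{k+1}\ge\gamma_k$, so $N\le1+\Lambda(\Lambda-1)\le\Lambda^2$.

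Set $\delta_k=1$ in phase $1$. In phase $j\ge2$, set

$$\delta_k=\min\Big\{1,\sum_{i=k_{j-1}+1}^k\rho_i\Big\}.$$

**Step 1: a slowly decreasing scalar.** Starting from $p_0=\zeta_0=1$, define

$$p_k'=p_k-\frac{\delta_k\zeta_k}{2p_k},\qquad p_{k+1}=(1-\gamma_k)p_k+\gamma_kp_k',\qquad\zeta_{k+1}=(1-\rho_{k+1})\zeta_k+\rho_{k+1}p_{k+1}^2 .$$

Thus $p_{k+1}=(1-\theta_k)p_k$, where $\theta_k=\gamma_k\delta_k\zeta_k/(2p_k^2)$. We show inductively that $p_k>0$, $\zeta_k\le2p_k^2$, and $\theta_k\le\min\{1/2,\gamma_k\delta_k\}$.

If $\rho_1=\dots=\rho_{k+1}=1$, then $\zeta=p^2$ at times $k$ and $k+1$, and the assertions follow. Otherwise (2) holds, so $\theta_k\le\gamma_k\delta_k\le1/2$. Also $p_{k+1}^2\ge p_k^2-\gamma_k\zeta_k\ge(\frac12-\gamma_k)\zeta_k$. Hence $2p_{k+1}^2-\zeta_{k+1}$ is at least $\zeta_k$ times the nonnegative bracket in (9).

It follows that $p_k$ decreases and $p_k'\in[0,1]$. The moving average $\zeta_k$ of the decreasing sequence $p_k^2$ also decreases.

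A given $\rho_i$ enters $\delta_k$ only for $k\ge i$ in the phase containing $i-1$ or the next phase. These steps sum to at most $2/\Lambda+2\gamma_i$. Phase $1$ has duration at most $2$. Therefore

$$\sum_{k<K}\gamma_k\delta_k\le4+2\Sigma,\qquad\Sigma:=\sum_{k=1}^K\gamma_k\rho_k .$$

Since $1-\theta\ge4^{-\theta}$ on $[0,1/2]$, we obtain $p_K^2\ge16^{-4}\,256^{-\Sigma}$.

**Step 2: the instance.** Use coordinates $0,\dots,N+1$, and put $y_0=(0,1,\dots,1)$. For $k$ in phase $j$, prescribe

$$x_{k+1}[i]=\begin{cases}0,&i<j,\\-\Lambda,&i=j,\\p_k',&i>j.\end{cases}$$

Let $\mathcal X=\operatorname{conv}\{0,y_0,x_1,\dots,x_K\}$, $f_i(y)=(y[i])_+^2$, and $F=\max$. Then $L=2$, $\varphi^*=0$, $\Phi_0=1$, and

$$D^2\le N+1+2(\Lambda+1)^2\le10\Lambda^2 .$$

We verify that $x_{k+1}$ solves the GLMO for $k$ in phase $j$.

- For $1\le i<j$, coordinate $i$ ended its phase at a value at most $e^{-1/\Lambda}-(1-e^{-1/\Lambda})\Lambda\le0$, and it stays nonpositive. Thus all rows $i<j$ of the model are constant.
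- Row $j$ is nondecreasing in coordinate $j$, so $x_{k+1}$ minimizes it over $\mathcal X$.
- For $i>j$, we have $y_k[i]=p_k$ and $z_k[i]=\zeta_k$. At $x_{k+1}$, row $i$ equals $(1-\delta_k)\zeta_k$.

The constant row $j-1$ is at least $(1-\delta_k)\zeta_k$. For $j=1$ both numbers are zero. For $j\ge2$,

$$z_k[j-1]\ge\zeta_{k_{j-1}}\prod_{i=k_{j-1}+1}^k(1-\rho_i)\ge(1-\delta_k)\zeta_k .$$

The model value at $x_{k+1}$ is therefore attained by a row that $x_{k+1}$ minimizes, which proves optimality. Coordinate $N+1$ gives $\varphi(y_K)\ge p_K^2$.

**Step 3: uniqueness and scaling.** Append the unit vectors $e_1,\dots,e_{K+2}$ to the points $x_1,\dots,x_K,y_0,0$, in this order. Call the appended variable $t$, and add

$$\eta\Big(\tfrac12\|t\|^2+\eta'\sum_ll\,t[l]\Big)$$

to every $f_i$. At step $k$, the coordinates $t[1],\dots,t[k]$ are positive and $t[k+1]=0$. For small $\eta'>0$, the added gradient is uniquely smallest at coordinate $k+1$, for every $k<K$. This adds to the model an affine function minimized only at the prescribed point, so the GLMO solution is unique.

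For small $\eta>0$, we have $L\le3$, $D^2\le12\Lambda^2$, $\Phi_0\le2$, and final error at least $p_K^2/2$. The bound on $L$ also holds in Frobenius norm. Dividing $f$ by $36\Lambda^2$ leaves the iterates unchanged and proves (i).

### H.2 The noise term

We use the usual rare-event noise of heavy-tailed lower bounds. Put $\pi=\rho_K/6$ and $\kappa=\pi^{s_f}/8$. Take $\mathcal X=[0,1]$, $F(u,x)=|u|$, and $f(y)=\kappa y$. The value noise is $4\kappa(B_k/\pi-1)$, with independent Bernoulli variables $B_k$ of mean $\pi$. Its $r_f$-th absolute moment is at most $2(4\kappa)^{r_f}\pi^{1-r_f}\le1$.

Fix $k<K$, and let $m=\lceil2/\rho_K\rceil\le3/\rho_K$. With probability at least $1/2$, the latest $\min\{m,k+1\}$ variables $B_i$ vanish. The older variables have total tracker weight at most $(1-\rho_K)^m<1/4$. By Markov's inequality, their contribution to $\sum_iw_{i,k}B_i/\pi$ is at most $1/2$ with probability at least $1/2$.

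These two events are independent. On their intersection, $z_k-\bar z_k\le-2\kappa$, so $z_k-\kappa y_k\le-\kappa$ and $x_{k+1}=1$. Hence $\mathbb Ex_{k+1}\ge1/4$.

Since $y_K$ is a deterministic convex combination of $x_1,\dots,x_K$, the expected error is at least $\kappa/4\ge\rho_K^{s_f}/80$. ∎

## Appendix I. Proof of Proposition 1

Put $e_k=z_k-y_k$. The tracked model is $|e_k+\kappa x|$, so $x_{k+1}$ is the projection of $-e_k/\kappa$ onto $[-1,1]$.

Suppose $y_k\to0$. Then $z_k\to0$, and the projection is eventually inactive. From then on,

$$\binom{y_{k+1}}{e_{k+1}}=\big(I+\gamma_k(A+o(1))\big)\binom{y_k}{e_k},\qquad A=\begin{pmatrix}-1&-1/\kappa\\1&1/\kappa-c\end{pmatrix}.$$

The matrix $A$ has determinant $c>0$ and trace $1/\kappa-c-1>0$. Its eigenvalues have positive real parts, so $A^\top P+PA=I$ for some positive definite $P$. The $P$-norm of $(y_k,e_k)$ is therefore eventually nondecreasing. As it tends to zero, $y_k=z_k=0$ for all large $k$.

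If $y_{k+1}=z_{k+1}=0$, then $z_k=0$, because $\rho_{k+1}<1$. In that case $x_{k+1}$ has the sign of $y_k$, and $y_{k+1}=0$ forces $y_k=0$. Going backward gives $y_0=0$, a contradiction. ∎
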